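# Jumps of circuit complexity in the SYK model and other random few-body Hamiltonians

Claude

*Autonomous unpublished manuscript*

## Abstract

Kotowski, Oszmaniec and Horodecki proved that the circuit complexity of a GUE evolution jumps from zero to nearly maximal on the time scale needed to leave a neighborhood of the identity. They asked for similar results for local Hamiltonians and the SYK model. We prove that a jump occurs in these models, and that its height is the number of couplings, up to a logarithm.

Let $H$ consist of $m$ terms of fixed degree $q$ on $N$ sites, with independent Gaussian couplings and $\|H\|=\Theta(N)$. We treat SYK with even $q$, all-to-all quantum spin glasses, and sparse versions with $m\ge N\log N$ whose terms are evenly spread and sufficiently noncommuting. For every sufficiently small error $\varepsilon$ and every finite gate set $\mathcal G$, with high probability the complexity of $e^{-itH}$ is zero until time $c\varepsilon/N$. From time $C\varepsilon/N$ up to a small constant time it is $\Omega(m\log(Nt/\varepsilon)/\log|\mathcal G|)$. It is $\Omega(m\log(N/\varepsilon)/\log|\mathcal G|)$ on 99% of every unit time interval. At polynomial times these bounds are optimal among bounds valid for all gate sets.

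With continuous few-body gates and ancillas, $\Omega(m)$ gates are needed at small constant times, a bound that Chen and Brandão obtained under an unproved assumption. For fixed small $\varepsilon$ and $t=N^{-\alpha}$ with $1/2<\alpha<1$, the number of such gates needed is $\Theta(m)$.

## 1 Introduction

The circuit complexity of a unitary counts the elementary gates in its cheapest approximate implementation. Brown and Susskind [BS18] conjectured that for chaotic few-body Hamiltonians, with the Sachdev–Ye–Kitaev (SYK) model as the main example, the complexity of $U_t=e^{-itH}$ grows linearly for an exponentially long time. Much of the analogous picture is now proved for random circuits [BCHKP21, OKHH24, Li26]. For time-independent dynamics, Lee, Pilatowsky-Cameo and Choi [LPC26] showed that generic lattice Hamiltonians eventually generate exponential complexity. Their theorem does not give a rate of growth.

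At early times, upper bounds come from Hamiltonian simulation. Product formulas simulate SYK and $q$-local spin glasses for constant time with about $N^{q}$ gates on typical inputs, and about $N^{q+1/2}$ gates on all inputs [CB21]; see also [CHO25]. The gate lower bounds in [HHKL18, LSTT23, ZAH26] concern specially constructed Hamiltonians.

For typical ones, Chen and Brandão proposed that $\tilde\Omega(N^qt)$ gates are necessary [CB21, Hypothesis IX.1]. They exhibited $e^{\Omega(N^q)}$ well separated Hamiltonians and deduced a bound $\Omega(N^q)$ at constant time, assuming that the exponentials are also well separated. This assumption is nontrivial because $t\|H\|$ is of order $N$, far outside the range where the exponential map is injective.

Kotowski, Oszmaniec and Horodecki [KOH23] studied unitarily invariant Hamiltonians on $\mathbb C^d$. For the Gaussian Unitary Ensemble (GUE) they found that the complexity is zero until a time $t_{\rm escape}$, and is $\Omega(\varepsilon^2d^2/\log|\mathcal G|)$ after a constant multiple of that time. Their proof uses the Haar distribution of the eigenbasis. Their first open problem asks for similar results for random local Hamiltonians and structured models such as SYK.

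In this work we establish the jump for SYK and for a class of Gaussian spin models. The complexity rises from zero to roughly the number $m$ of couplings within a constant factor of the escape time. It stays that large at every later time, except possibly when the terms of the Hamiltonian undergo an almost perfect revival. We prove that such times form a small part of every unit interval.

### Significance of the results

The jump of [KOH23] requires neither unitary invariance nor exponentially many parameters. Its height in the GUE case, $d^2$, is again the number of couplings. Our upper bounds show that a few-body model cannot jump higher than this number.

We also make the early-time bound of [CB21] unconditional, for small constant time and small error. It holds with ancillas, and even if the circuit only has to be accurate on average over inputs. In particular, the $\tilde O(N^{7/2}t)$ gate count of [BBN19] for quartic SYK, obtained with correlated couplings, is impossible for independent couplings. We do not prove the linear growth in $t$ conjectured in [BS18, CB21].

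**Structure of the paper.** Section 2 defines the models. Section 3 states the results, lists open problems and outlines the method. Section 4 contains the proofs, apart from routine Gaussian estimates, which are in Appendix A.

## 2 Preliminaries

We consider $N$ sites of one of two kinds.

- For *spins*, the Hilbert space is $(\mathbb C^2)^{\otimes N}$ and a *monomial* is a Pauli string.
- For *fermions*, $N$ is even and $(\mathbb C^2)^{\otimes N/2}$ carries Majorana operators with $\chi_i\chi_j+\chi_j\chi_i=2\delta_{ij}$. A *monomial* is an operator $i^{k(k-1)/2}\chi_{i_1}\cdots\chi_{i_k}$ with $i_1<\dots<i_k$.

The support of a monomial is the set of sites occurring in it, and its degree is the size of its support. Let $\tau$ be the normalized trace, $\|X\|_p=\tau(|X|^p)^{1/p}$, and let $\|X\|$ be the operator norm. The monomials are Hermitian unitaries and form an orthonormal basis for $\langle X,Y\rangle=\tau(X^\dagger Y)$. Let $E_k$ be the real span of those of degree at most $k$.

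We write $\boldsymbol U$ for the channel of a unitary $U$, and $\mathrm D_\diamond$ for the diamond norm distance between channels. The average-case distance $\mathrm D_{\rm av}\le \mathrm D_\diamond$ is the trace norm of the difference of the Choi states. For unitary channels,

$$
\min_\varphi\|U-e^{i\varphi}U'\|\le \mathrm D_\diamond(\boldsymbol U,\boldsymbol U')\le 2\|U-U'\|,\qquad 
\min_\varphi\|U-e^{i\varphi}U'\|_2\le \mathrm D_{\rm av}(\boldsymbol U,\boldsymbol U'). \tag{1}
$$

The first estimate is recalled in [KOH23, Section 2]. The second reads $\sqrt{2-2x}\le2\sqrt{1-x^2}$ for $x=|\tau(U^\dagger U')|$.

**Definition 1** (Unitary complexity). Let $\mathcal G$ be a finite set of at least two unitary channels. Then $C_\varepsilon(\boldsymbol U)$ is the least length of a word in $\mathcal G$ within diamond distance $\varepsilon$ of $\boldsymbol U$.

**Definition 2** (Local complexity). A local circuit consists of arbitrary two-qubit unitaries and rotations $e^{i\theta P}$, where $P$ is a term of the model defined below. It may use any number of ancillas, which start in $|0\rangle$ and are discarded at the end. Then $C^{\rm loc}_\varepsilon(\boldsymbol U)$ is the least number of gates in a local circuit within diamond distance $\varepsilon$ of $\boldsymbol U$.

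For spins, each rotation costs $O(q)$ two-qubit gates. For fermions, allowing the rotations removes the overhead of the qubit encoding from upper bounds. Our lower bounds hold a fortiori without them.

The *load* of a family of monomials is the largest number of its members whose supports contain a given site.

**Definition 3** (Gaussian $q$-body model). Fix $q\ge2$, even in the fermionic case, and fix $\kappa\ge1$. Let $\mathcal P$ be a set of $m\ge N\log N$ monomials of degree $q$ such that

1. the load of $\mathcal P$ is at most $\kappa m/N$;
2. at least $m^2/(\kappa N)$ ordered pairs of elements of $\mathcal P$ anticommute.

The model is
$$H=\sigma\sum_{P\in\mathcal P}g_PP,\qquad \sigma^2=N/m,$$
where the $g_P$ are independent standard Gaussians.

Taking all monomials of degree $q$ gives the SYK model, with $m=\binom Nq$, or the quantum $q$-spin glass, with $m=3^q\binom Nq$. In both, the load is $qm/N$, and pairs overlapping in one site verify the second condition.

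**Setting.** Throughout, $H$ is as in Definition 3 and $U_t=e^{-itH}$. Positive constants $c,C$ depend only on $q,\kappa$ and may change between occurrences, and $N$ is sufficiently large. "With high probability" means with probability at least $1-C/N$. The error $\varepsilon$ and the gate set are deterministic but may depend on $N$.

We use three standard facts. The first is hypercontractivity, due to [CL93] for fermions and [MO10] for spins:
$$\|Y\|_4\le 3^{k/2}\|Y\|_2\qquad (Y\in E_k). \tag{2}$$
The second is the Trotter estimate for Hermitian $X,Y$, valid in both $\|\cdot\|$ and $\|\cdot\|_2$:
$$\|e^{iX}e^{iY}-e^{i(X+Y)}\|\le\tfrac12\|[X,Y]\|. \tag{3}$$
The third is that a symmetric convex body $K\subset\mathbb R^m$ can be covered by at most $(3/a)^m$ translates of $aK$, for $0<a\le1$.

## 3 Overview of results

**Result 1** (Complexity jump). *There are constants $\varepsilon_0,t_0\in(0,1)$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $t_{\rm escape}=c\varepsilon/N$ and $t_{\rm jump}=C\varepsilon/N$. With high probability:*

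*(a) For all $t\in[0,t_{\rm escape}]$ we have $C_\varepsilon(\boldsymbol U_t)=C_\varepsilon^{\rm loc}(\boldsymbol U_t)=0$.*

*(b) Simultaneously for all $t\in[t_{\rm jump},t_0]$,*
$$
C_\varepsilon(\boldsymbol U_t)\ge c\,m\,\frac{\log(Nt/\varepsilon)}{\log|\mathcal G|},\qquad 
C^{\rm loc}_\varepsilon(\boldsymbol U_t)\ge c\,m\,\frac{\log(Nt/\varepsilon)}{\log(N/\varepsilon)}.
$$
*For $N^{-1/5}\le t\le t_0$, these bounds also hold when the error is measured by $\mathrm D_{\rm av}$.*

To treat later times, put
$$
\mu(U)=\Big(\frac1m\sum_{P\in\mathcal P}\|[P,U]\|_2^2\Big)^{1/2}.
$$
Call $t$ a *$\delta$-revival* if $\mu(U_t)<\delta$. Equivalently, the mean autocorrelation $\frac1m\sum_P\tau(U_t^\dagger PU_tP)$ exceeds $1-\delta^2/2$.

**Result 2** (Persistence). *Let $N^{-1/6}\le\delta\le1$ and $0<\varepsilon\le c\delta^2$. With high probability:*

*(a) In every time interval of length one, the $\delta$-revivals have Lebesgue measure at most $C\delta$.*

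*(b) Simultaneously for all $t\ge0$ that are not $\delta$-revivals,*
$$
C_\varepsilon(\boldsymbol U_t)\ge c\,\delta^2m\,\frac{\log(N/\varepsilon)}{\log|\mathcal G|},\qquad C^{\rm loc}_\varepsilon(\boldsymbol U_t)\ge c\,\delta^2m .
$$
*These bounds also hold when the error is measured by $\mathrm D_{\rm av}$.*

Both results are proved in Section 4.5. A statement about all times must have exceptions, since $U_t$ returns arbitrarily close to the identity.

**Result 3** (Upper bounds). *Let $0<\varepsilon\le\varepsilon_0$.*

*(a) With high probability, for all $t\geq 0$,*
$$C_\varepsilon^{\rm loc}(\boldsymbol U_t)\le m\Big(1+\frac{Ct^2N\log N}{\varepsilon}\Big).$$

*(b) For each $t\ge t_{\rm jump}$ there is a gate set, independent of the couplings, such that with high probability*
$$C_\varepsilon(\boldsymbol U_t)\log|\mathcal G|\le Cm\log(Nt/\varepsilon).$$

This is proved in Section 4.6.

**Remark 3.1.** By Results 1 and 3(a), the local complexity at $t_{\rm jump}$ lies between $cm/\log(N/\varepsilon)$ and $2m$. For fixed $\varepsilon\le\varepsilon_0$ and fixed $1/2<\alpha<1$, it is $\Theta(m)$ at $t=N^{-\alpha}$. For SYK this is $\Theta(N^q)$, with no logarithmic gap.

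**Remark 3.2.** The bounds of [KOH23] control $C_\varepsilon\log|\mathcal G|$ uniformly over gate sets. By Result 3(b), Result 1(b) is the best bound of that kind up to a constant. So is Result 2(b) for fixed $\delta$ and polynomial times. Moreover, the bound $\Omega(m)$ on local complexity cannot be improved for the whole class at any time. For SYK with $q=2$, the Givens decomposition writes every $\boldsymbol U_t$ as a product of $m$ rotations.

### Open problems

We do not show that an individual time $t>t_0$ is unlikely to be a revival. Doing so would extend Result 2 to each fixed time, as in [KOH23]. It would also be interesting to close the logarithmic gap at $t_{\rm jump}$ and to allow large errors. Finally, our constants deteriorate with $q$, so we do not cover models with terms of growing degree, such as sparse sums of uniformly random Pauli strings.

### Overview of proofs and techniques

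As in [KOH23], we bound the probability that $\boldsymbol U_t$ is close to one fixed channel and then take a union bound. We have no control over the eigenbasis. Instead, we study the difference $\Delta=H-H'$ of two Hamiltonians whose evolutions are close.

Near the jump, the Hilbert–Schmidt distance used in [KOH23] gives no information, because $\|H\|_2\approx\sqrt N$ while $\|H\|\asymp N$. We show instead that $\|\Delta\|$ is small. To conclude that the couplings are close, we must gain a factor $\sqrt N$ over the trivial inequality $\|\Delta\|_2\le\|\Delta\|$. This gain is needed for every pair in question, so an estimate for a random $\Delta$ does not suffice. Theorem 4.2 supplies a deterministic one.

At later times we use conservation laws. If $U=e^{-itH}$ is close to an evolution generated by $H'$, then $U$ almost commutes with $e^{isH}e^{-isH'}$ for every $s$. A suitable small $s$ shows that $U$ almost commutes with $\Delta$, with an error that does not grow with $t$. Away from revivals, this determines $\Omega(m)$ linear combinations of the couplings to polynomially small relative error. Recovering a Hamiltonian from energy conservation is a familiar idea in Hamiltonian learning [LZH20].

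## 4 Unitary complexity

### 4.1 Typical Hamiltonians

Let $V\cong\mathbb R^m$ be the real span of $\mathcal P$, with Euclidean norm $\|\cdot\|_2$. For $X\in V$ define two kinds of *pieces*:

- For a nonempty set of sites $I$, let $X_I$ be the sum of the terms of $X$ whose supports contain $I$.
- For a monomial $F$ of degree one, let $X_F=\frac12(X-FXF)$. This is the sum of the terms anticommuting with $F$. All of them contain the site of $F$.

We use two seminorms:
$$
\Lambda(X)=\sup_{Y\in E_{2q},\ \|Y\|_2\le1}\|[X,Y]\|_2,\qquad 
\Gamma(X)=\Big\|\sum_IX_I^2+\sum_FX_F^2\Big\|^{1/2}.
$$
The second is the operator norm of the column formed by all pieces. For a large constant $C_0\geq1$ and $c_0=\kappa^{-1/2}$, set
$$
K=\{X\in V:\ \|X\|\le C_0N,\ \ \Lambda(X)\le C_0,\ \ \Gamma(X)\le C_0\sqrt N\},
$$
$$
\Omega=\Big\{X\in K:\ \frac1m\sum_{P\in\mathcal P}\|[X,P]\|_2^2\ge c_0^2\Big\}.
$$
The set $K$ is a symmetric convex body. The following lemma is proved in Appendix A.

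**Lemma 4.1.** *(i) Let $H'$ be the part of $H$ indexed by a fixed subfamily of load at most $w$. Then $\Gamma(H')^2\le C\sigma^2Nw$ with probability at least $1-e^{-N}$.*

*(ii) If $C_0$ is sufficiently large, then $H\in\Omega$ with high probability.*

We fix such a $C_0$ and put $t_0=c_0/(4C_0^2)$.

Suppose a measurable set $\mathcal S\subset V$ meets every translate of a fixed $k$-dimensional subspace in a set of diameter at most $\rho$. The Gaussian density on that subspace is at most $(2\pi\sigma^2)^{-k/2}$, and a ball of radius $\rho$ has volume at most $(2\pi e\rho^2/k)^{k/2}$. By Fubini's theorem,
$$
\mathbb P(H\in\mathcal S)\le\Big(\frac{2\rho}{\sigma\sqrt k}\Big)^k. \tag{4}
$$

### 4.2 A deterministic lower bound on the operator norm

**Theorem 4.2.** *Every $X\in V$ satisfies*
$$\|X\|_2^2\le C\,\|X\|\,\Lambda(X),$$
*where $C$ depends only on $q$.*

Applied to $H$, the theorem gives $\|H\|\ge cN$ with high probability. For SYK this consequence is due to Hastings and O'Donnell [HO22] and Herasymenko et al. [HSHT23]; see also [BCD24, BKM26]. Our proof borrows the splitting of the sites from [HO22], and is close in spirit to the dissipative construction of [BCD24]. Its classical counterparts are Littlewood's mixed-norm inequality and one-block decoupling [OZ16]. Estimate (7) below is a form of Gao's quantum union bound [Gao15].

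*Proof.* Assume $X=\sum_Px_PP\neq0$.

*Step 1: decoupling.* Choose a uniformly random set of sites $A$. Independently, choose at each site $i$ a uniformly random monomial $F_i$ of degree one. Let $T(P)$ be the set of $i\in A$ such that $F_i$ anticommutes with $P$.

Each site in the support of $P$ belongs to $T(P)$ independently, with probability $1/3$ for spins and $1/2$ for fermions. No other site does. Hence we can fix the choices so that
$$
Y=\sum_{i\in A}Y_i,\qquad Y_i=\sum_{P:\,T(P)=\{i\}}x_PP,
$$
satisfies $\|Y\|_2^2\ge c\|X\|_2^2$.

For $s\in\{\pm1\}^A$, conjugation by $\prod_{i:s_i=-1}F_i$ multiplies $P$ by $\prod_{i\in T(P)}s_i$. It preserves $\|\cdot\|$ and $\Lambda$. Averaging the conjugates of $X$ over independent signs of mean $u\in[-1,1]$ gives $\sum_Pu^{|T(P)|}x_PP$. This polynomial in $u$ has degree at most $q$ and linear coefficient $Y$. Lagrange interpolation therefore gives, for every $s$,
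$$
\Big\|\sum_is_iY_i\Big\|=\|Y\|\le C\|X\|,\qquad \Lambda\Big(\sum_is_iY_i\Big)=\Lambda(Y)\le C\Lambda(X). \tag{5}
$$

Put $\lambda=\Lambda(Y)$. Using $[Y,F_i]=2Y_iF_i$, and then averaging over uniform signs, we get
$$
\|Y_i\|_2\le\frac\lambda2,\qquad 
\sum_j\|[Y_j,Y_i]\|_2^2=\mathbb E_s\Big\|\Big[\sum_js_jY_j,Y_i\Big]\Big\|_2^2\le\lambda^2\|Y_i\|_2^2. \tag{6}
$$
In particular $\lambda>0$.

*Step 2: weak measurements.* Number the elements of $A$ as $1,\dots,n$. Put $\theta=3^{-q}/\lambda$ and
$$
Z_i=\tfrac12\arctan(\theta Y_i),\qquad M_{i,\pm}=\frac{\cos Z_i\pm\sin Z_i}{\sqrt2}.
$$
Then $M_{i,+}^2+M_{i,-}^2=1$ and
$$M_{i,+}^2-M_{i,-}^2=\sin 2Z_i=\theta Y_i(1+\theta^2Y_i^2)^{-1/2}.$$

Let $\Psi_i(W)=\sum_\pm M_{i,\pm}WM_{i,\pm}$. In an eigenbasis of $Z_i$, this map multiplies the $(a,b)$ entry by $\cos(z_a-z_b)$, where $|z_a|,|z_b|<\pi/4$. So $0\le\Psi_i\le1$ as an operator on the Hilbert space of matrices. Since $\arctan$ is 1-Lipschitz,
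$$
\langle W,(1-\Psi_i)W\rangle\le\frac{\theta^2}8\|[Y_i,W]\|_2^2 .
$$

For any operator $0\le\Psi\le1$, convexity of the square in an eigenbasis of $\Psi$ gives
$$
\|x-\Psi y\|_2^2=\|(1-\Psi)x+\Psi(x-y)\|_2^2\le\langle x,(1-\Psi)x\rangle+\|x-y\|_2^2 .
$$
Iterating this with $x=Y_i$ and using (6), we obtain
$$
\|Y_i-\Psi_{i-1}\cdots\Psi_1Y_i\|_2^2\le\frac{\theta^2\lambda^2}{8}\|Y_i\|_2^2. \tag{7}
$$

*Step 3: measuring in sequence.* The operators
$$\rho_s=M_{1,s_1}\cdots M_{n,s_n}M_{n,s_n}\cdots M_{1,s_1}$$
are positive and sum to the identity. Also $\sum_ss_i\rho_s=\Psi_1\cdots\Psi_{i-1}(\sin2Z_i)$. Thus
$$
\|Y\|\ge\sum_s\tau\Big(\rho_s\sum_is_iY_i\Big)=\sum_i\langle\sin2Z_i,\Psi_{i-1}\cdots\Psi_1Y_i\rangle .
$$
By (2) and (6),
$$
\langle\sin2Z_i,Y_i\rangle\ge\theta\|Y_i\|_2^2-\tfrac12\theta^3\|Y_i\|_4^4\ge\tfrac78\theta\|Y_i\|_2^2 .
$$
Since $\|\sin 2Z_i\|_2\le\theta\|Y_i\|_2$, estimate (7) shows that inserting $\Psi_{i-1}\cdots\Psi_1$ changes this inner product by at most $\frac18\theta\|Y_i\|_2^2$. Hence $\|Y\|\ge\frac34\theta\|Y\|_2^2$. Together with (5) and $\|Y\|_2^2\ge c\|X\|_2^2$, this proves the theorem. ∎

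### 4.3 Leaving the neighborhood of the identity

The next lemma lets us invert the exponential map even when $t\|H\|$ is large.

**Lemma 4.3.** *Let $X,X'\in V$.*

*(i) We have $\|[X,X']\|\le2\Gamma(X)\Gamma(X')$.*

*(ii) Consecutive eigenvalues of $X$ differ by at most $2\Gamma(X)$.*

*Proof.* (i) Terms with disjoint supports commute. Inclusion–exclusion over the intersection of the supports gives
$$[X,X']=\sum_{I\ne\emptyset}(-1)^{|I|+1}[X_I,X'_I].$$
The sum $\sum_I\pm X_IX'_I$ is a row of norm at most $\Gamma(X)$ times a column of norm at most $\Gamma(X')$. The same bound holds with the factors reversed.

(ii) Let $b-g<b$ be consecutive eigenvalues. Replacing $X$ by $-X$ if necessary, assume $b\ge g/2$. Work in an eigenbasis with eigenvalues $x_j$. Let $J=\{j:x_j\ge b\}$ and let $\Pi$ be the corresponding projection.

We have $\sum_FX_F=\nu X$, with $\nu=q$ for fermions and $\nu=2q$ for spins. Therefore
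$$
\frac{\nu g}2|J|\le\nu\operatorname{tr}(\Pi X)=\frac12\sum_F\sum_{j\in J}\sum_k|F_{jk}|^2(x_j-x_k).
$$
The terms with $k\in J$ cancel. In the others $x_j-x_k\ge g$, so $x_j-x_k\le(x_j-x_k)^2/g$. As $[X,F]=2X_FF$, the right side is at most
$$
\frac1{2g}\sum_F\operatorname{tr}\big(\Pi[X,F][X,F]^\dagger\big)=\frac2g\operatorname{tr}\Big(\Pi\sum_FX_F^2\Big)\le\frac2g\Gamma(X)^2|J| .
$$
Thus $g^2\le4\Gamma(X)^2/\nu$. ∎

**Proposition 4.4.** *For $0<\eta\le c$, $t>0$ and every channel $\Phi$,*
$$
\mathbb P\big(H\in K,\ \mathrm D_\diamond(\boldsymbol U_t,\Phi)\le\eta\big)\le\Big(C\Big(\frac\eta{Nt}+t\Big)\Big)^{m/2}.
$$

*Proof.* Let $\mathcal S\subset K$ be the set of Hamiltonians in this event. Put $a=\min(1,c_1/(t^2N))$ for a small constant $c_1$, and cover $K$ by $(3/a)^m$ translates of $aK$. Let $H,H'\in\mathcal S$ lie in the same translate, so that $\Delta=H-H'\in2aK$.

By (3) and Lemma 4.3(i),
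$$
\|e^{itH}e^{-itH'}-e^{it\Delta}\|\le\tfrac12t^2\|[H,\Delta]\|\le2C_0^2t^2aN .
$$
By (1), $e^{itH}e^{-itH'}$ is within $2\eta$ of a scalar $e^{i\varphi}$. So every eigenvalue of $t\Delta$ is within
$$\xi=\pi(\eta+C_0^2t^2aN)$$
of $\varphi+2\pi\mathbb Z$. By Lemma 4.3(ii), consecutive eigenvalues of $t\Delta$ differ by at most $4C_0ta\sqrt N\le4C_0\sqrt{c_1}$.

For small $c_1$ and $\eta$, both this number and $\xi$ are at most $1$. The whole spectrum of $t\Delta$ then lies within $\xi$ of a single point of $\varphi+2\pi\mathbb Z$. Since $\Delta$ is traceless, $\|\Delta\|\le2\xi/t$.

Now apply Theorem 4.2 with $\Lambda(\Delta)\le2aC_0$. Using the definition of $a$ in the second step,
$$
\|\Delta\|_2^2\le Ca^2N\Big(\frac{\eta}{aNt}+t\Big)\le Ca^2N\Big(\frac\eta{Nt}+t\Big).
$$
This bounds the diameter of the part of $\mathcal S$ in each translate. Apply (4) with $k=m$ and $\sigma\sqrt m=\sqrt N$, and sum over the translates. The powers of $a$ cancel. ∎

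### 4.4 Avoiding low complexity channels by conservation laws

**Lemma 4.5.** *Let $H,H'\in K$ and $t,t'\ge0$. Suppose that $U=e^{-itH}$ and $U'=e^{-it'H'}$ satisfy $\mathrm D_{\rm av}(\boldsymbol U,\boldsymbol U')\le2\eta$. Put $\Delta=H-H'$, $r=\|\Delta\|_2$ and $\vartheta=\min(t,1)$. Then*
$$
\|[\Delta,U]\|_2\le C\sqrt\eta\,\big(\vartheta r+\sqrt r\big).
$$

*Proof.* We first show that
$$
\|[\Delta,[\Delta,U]]\|_2\le C(\vartheta^2r^2+r). \tag{8}
$$
By Hölder's inequality and (2), the left side is at most $4\|\Delta\|_4^2\le Cr^2$. This settles $t\ge1$.

For $t\le1$, differentiate $e^{is\Delta}Ue^{-is\Delta}=\exp(-it\,e^{is\Delta}He^{-is\Delta})$ twice at $s=0$. Duhamel's formula and Hölder's inequality give
$$
\|[\Delta,[\Delta,U]]\|_2\le t\|[\Delta,[\Delta,H]]\|_2+t^2\|[\Delta,H]\|_4^2 .
$$
Here $i[\Delta,H]\in E_{2q}$ has 2-norm at most $C_0r$, and $\Lambda(\Delta)\le2C_0$. With (2), this proves (8).

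For $s>0$ let $W=e^{isH}e^{-isH'}$. Its first factor commutes with $U$ and its second with $U'$. Hence, for any $\varphi$,
$$[W,U]=e^{isH}[e^{-isH'},U-e^{i\varphi}U'].$$
By (1), $\|[W,U]\|_2\le4\eta$. By (3), $\|W-e^{is\Delta}\|_2\le\frac12C_0s^2r$. Therefore
$$\|e^{is\Delta}Ue^{-is\Delta}-U\|_2\le4\eta+C_0s^2r.$$

The second derivative of $e^{is\Delta}Ue^{-is\Delta}$ has the same 2-norm for all $s$. Taylor's formula and (8) now give
$$
s\|[\Delta,U]\|_2\le4\eta+Cs^2(\vartheta^2r^2+r).
$$
Optimizing over $s$ finishes the proof. ∎

**Lemma 4.6.** *Let $T$ be a real-linear map from $V$ to matrices such that $\|TX\|_2\le L\|X\|_2$ for all $X\in V$, and $\frac1m\sum_{P\in\mathcal P}\|TP\|_2^2\ge\delta^2>0$. Let $\mathcal S\subset V$ be measurable. Suppose every difference $\Delta$ of two points of $\mathcal S$ with $\|T\Delta\|_2\ge\frac\delta2\|\Delta\|_2$ satisfies $\|\Delta\|_2\le\rho$. Then, with $\beta=\delta^2/(2L^2)$,*
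$$
\mathbb P(H\in\mathcal S)\le\Big(\frac{2\rho}{\sqrt{\beta N}}\Big)^{\beta m}.
$$

*Proof.* Let $k$ be the number of singular values of $T$ that are at least $\delta/2$. Then $\delta^2m\le kL^2+\delta^2m/4$, so $k\ge\beta m$. Apply (4) to the span of the corresponding right singular vectors. We may lower the exponent from $k$ to $\beta m$, because the claim is trivial when its base exceeds one. ∎

**Proposition 4.7.** *For $0<\eta\le c$, $0<t\le t_0$ and every channel $\Phi$,*
$$
\mathbb P\big(H\in\Omega,\ \mathrm D_{\rm av}(\boldsymbol U_t,\Phi)\le\eta\big)\le\Big(\frac{C\eta}{t^2\sqrt N}\Big)^{cm}.
$$

*Proof.* For $H\in K$ and $X\in V$ we have $\|[H,[H,X]]\|_2\le C_0^2\|X\|_2$. Taylor's formula for $U_t^\dagger XU_t$ gives
$$
\|[X,U_t]\|_2\ge t\|[H,X]\|_2-\tfrac12C_0^2t^2\|X\|_2 . \tag{9}
$$

Put $a=c_0/(16C_0)$ and cover $K$ by $(3/a)^m$ translates of $aK$. Let $\mathcal S$ be the part of the event in one translate. If it is nonempty, fix $H_*\in\mathcal S$ and put $TX=[H_*,X]$. Since $H_*\in\Omega$, this map satisfies the assumptions of Lemma 4.6 with $L=C_0$ and $\delta=c_0$.

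Take $H,H'\in\mathcal S$, and suppose that $\Delta=H-H'$ and $r=\|\Delta\|_2$ satisfy $\|T\Delta\|_2\ge c_0r/2$. Since $\Lambda(H-H_*)\le2aC_0=c_0/8$, estimate (9) and the choice of $t_0$ give
$$
\|[\Delta,e^{-itH}]\|_2\ge tr\Big(\frac{c_0}2-\frac{c_0}8-\frac{c_0}8\Big)=\frac{c_0tr}4 .
$$
Lemma 4.5 bounds the left side by $C\sqrt\eta(tr+\sqrt r)$. For small $\eta$ it follows that $r\le C\eta/t^2$.

Apply Lemma 4.6 and sum over the translates. The factor $(3/a)^m$ is absorbed into $C$, because $a$ and $\beta$ are constants. ∎

The next estimate covers all times at once. It plays the role of the torus avoidance theorem of [KOH23].

**Proposition 4.8.** *Let $0<\delta\le1$ and $0<\eta\le c\delta^2$, and let $\Phi$ be a channel. Let $\mathcal S$ be the set of $H\in K$ for which some $t\ge0$ satisfies both $\mu(U_t)\ge\delta$ and $\mathrm D_{\rm av}(\boldsymbol U_t,\Phi)\le\eta$. Then*
$$
\mathbb P(H\in\mathcal S)\le\Big(\frac{C\eta}{\delta^3\sqrt N}\Big)^{\delta^2m/8}.
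$$

*Proof.* The set $\mathcal S$ is $\sigma$-compact, hence measurable. If it is nonempty, fix an evolution $U_*$ witnessing the membership of one of its points. The map $TX=[X,U_*]$ satisfies the assumptions of Lemma 4.6 with $L=2$.

Let $H,H'\in\mathcal S$ have witnesses $U,U'$. Suppose that $\Delta=H-H'$ and $r=\|\Delta\|_2$ satisfy $\|T\Delta\|_2\ge\delta r/2$. For a suitable phase, $R=U-e^{i\varphi}U_*$ has $\|R\|_2\le2\eta$ and $\|R\|\le2$, so $\|R\|_4\le2\sqrt\eta$. By Hölder's inequality, (2) and Lemma 4.5,
$$
\frac{\delta r}2\le\|[\Delta,U]\|_2+2\|\Delta\|_4\|R\|_4\le C\sqrt\eta\,(r+\sqrt r).
$$
As $\eta\le c\delta^2$, this forces $r\le C\eta/\delta^2$. Lemma 4.6 gives the claim. ∎

### 4.5 Lower bounds on complexity

We first count circuits. There are at most $|\mathcal G|^{2k}$ words of length at most $k$.

A local circuit with $k\le m$ gates touches at most $2m$ ancillas. After relabeling these, each gate has at most $(N+2m)^2+m$ possible locations. At each location, the gates have an $\varepsilon/m$-net in diamond distance of size at most $(Cm/\varepsilon)^{32}$. Since $m\le(3N)^q$, local circuits with at most $k$ gates have an $\varepsilon$-net of size at most $(N/\varepsilon)^{Ck}$.

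Consequently, in either gate model and for $2\le x\le(N/\varepsilon)^m$, there is a set $\mathcal N(x)$ of at most $x$ channels that approximates within $\varepsilon$ every circuit of size at most
$$
\frac{c\log x}{\log|\mathcal G|}\qquad\text{or}\qquad\frac{c\log x}{\log(N/\varepsilon)},\quad\text{respectively}. \tag{10}
$$

*Proof of Result 1.* For $H\in K$, estimate (1) gives
$$\mathrm D_\diamond(\boldsymbol U_t,\boldsymbol U_{t'})\le2C_0N|t-t'|. \tag{11}$$
Taking $t'=0$ proves (a).

For (b), put $\eta=(2+2C_0)\varepsilon$ and consider the times $t_j=j\varepsilon/N\le t_0$. We claim that there are constants $b\in(0,1)$ and $j_0\ge2$ such that, for $j\ge j_0$ and every channel $\Phi$,
$$
\mathbb P\big(H\in\Omega,\ \mathrm D_\diamond(\boldsymbol U_{t_j},\Phi)\le\eta\big)\le j^{-2bm}. \tag{12}
$$
If $t_j\le j^{-1/8}$, Proposition 4.4 bounds this probability by $(Cj^{-1/8})^{m/2}$. Otherwise $N=j\varepsilon/t_j\le j^{9/8}$, and
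$$
\frac{\varepsilon}{t_j^2\sqrt N}=\frac{\sqrt N}{jt_j}\le j^{-5/16}.
$$
Proposition 4.7 then gives the bound $(Cj^{-5/16})^{cm}$. This proves (12).

Take a union bound over $j\ge j_0$ and $\Phi\in\mathcal N(j^{bm})$. Its total is at most $\sum_{j\ge j_0}j^{-bm}\le1/N$. So with high probability $H\in\Omega$ and no such $\boldsymbol U_{t_j}$ is within $\eta$ of $\mathcal N(j^{bm})$.

Set $t_{\rm jump}=t_{j_0}$. Given $t\in[t_{\rm jump},t_0]$, let $j=\lfloor Nt/\varepsilon\rfloor$. By (11), $\boldsymbol U_t$ is farther than $2\varepsilon$ from $\mathcal N(j^{bm})$. Its complexity therefore exceeds (10) with $x=j^{bm}$. Since $\log j\ge\frac12\log(Nt/\varepsilon)$, this proves (b).

If $t\ge N^{-1/5}$, then $t_j\ge t/2$ and $j\le N/\varepsilon$ give
$$\frac{\varepsilon}{t_j^2\sqrt N}\le4\varepsilon N^{-1/10}\le4j^{-1/10}.$$
For these $j$, Proposition 4.7 alone yields (12) with $\mathrm D_{\rm av}$ in place of $\mathrm D_\diamond$, after adjusting $b$ and $j_0$. The rest of the argument is unchanged. ∎

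*Proof of Result 2.* (a) Let $H\in\Omega$. Apply (9) to each $P\in\mathcal P$ and use Minkowski's inequality. This gives $\mu(U_u)\ge c_0u/2$ for $0\le u\le t_0$.

We also have $\mu(U^\dagger)=\mu(U)$ and $\mu(UU')\le\mu(U)+\mu(U')$. So two $\delta$-revivals $t,t'$ satisfy $\mu(U_{t-t'})<2\delta$. If they are at distance at most $t_0$, they are therefore at distance at most $4\delta/c_0$. Covering a unit interval by $\lceil1/t_0\rceil$ intervals of length $t_0$ proves (a).

(b) Apply Proposition 4.8 with $\eta=2\varepsilon$. The assumptions $\varepsilon\le c\delta^2$ and $\delta\ge N^{-1/6}$ imply, for small $c$, that
$$
\frac{C\eta}{\delta^3\sqrt N}\le\Big(\frac\varepsilon N\Big)^{1/4}.
$$
The probability in that proposition is thus at most $x^{-2}$, where $x=(N/\varepsilon)^{\delta^2m/64}$. A union bound over $\mathcal N(x)$ has total at most $1/x\le1/N$. Outside this event, and for $H\in K$, the complexity exceeds (10) at every time with $\mu(U_t)\ge\delta$. This holds for $\mathrm D_{\rm av}$, and hence for $\mathrm D_\diamond$. ∎

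### 4.6 Upper bounds on complexity

*Proof of Result 3.* (a) Let $w\le\kappa m/N$ be the load of $\mathcal P$. Each term overlaps fewer than $qw$ others. Greedy coloring therefore splits $\mathcal P$ into $2^\ell\le2qw$ classes, some possibly empty, each consisting of terms with disjoint supports. The evolution under one class is exactly a product of rotations.

Place the classes at the leaves of a complete binary tree. To each node assign the part of $H$ belonging to the leaves below it. A node of height $h$ has load at most $2^h$. By Lemma 4.1(i), with high probability its Hamiltonian has $\Gamma^2\le C\sigma^2N2^h$, simultaneously for all nodes.

Starting at the root, replace the evolution of each node by the product of the evolutions of its two children. By (3) and Lemma 4.3(i), the total error in operator norm is at most
$$
\sum_{h=1}^\ell2^{\ell-h}\cdot Ct^2\sigma^2N2^h\le Ct^2N\log N .
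$$
The resulting circuit has $m$ gates. Repeating it $n$ times with time step $t/n$ gives error at most $Ct^2N\log N/n$. Choosing the least $n\geq1$ for which this is at most $\varepsilon/2$ proves (a).

(b) Put $a=\varepsilon/(2C_0Nt)\le1$. Cover $K$ by at most $(3/a)^m$ translates $X_k+aK$, and let $\mathcal G$ consist of the channels of $e^{-itX_k}$. If $H\in K$, then $\|H-X_k\|\le\varepsilon/(2t)$ for some $k$. Hence $C_\varepsilon(\boldsymbol U_t)\le1$, while $\log|\mathcal G|\le m\log(6C_0Nt/\varepsilon)$. ∎

## Appendix A. Technical details for Gaussian couplings

We prove Lemma 4.1.

**The seminorm $\Gamma$.** Every mixed moment of the $g_P$ is nonnegative, and every product of monomials has normalized trace of modulus at most one. So replacing all monomials by the scalar $1$ gives an upper bound on the expected traces below.

Let $G$ be $\sigma$ times the incidence matrix between the pieces of $H'$ and its terms. The Hilbert space has dimension at most $2^N$, so
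$$
\mathbb E\,\Gamma(H')^{2N}\le2^N\,\mathbb E\,\tau\Big[\Big(\sum_I(H'_I)^2+\sum_F(H'_F)^2\Big)^N\Big]\le2^N\,\mathbb E|Gg|^{2N}.
$$
Each piece has at most $w$ terms, each term is in at most $2^q+2q$ pieces, and there are at most $Nw$ terms. Hence $\|G\|^2\le C\sigma^2w$, and the Frobenius norm satisfies $\|G\|_{\rm Fr}^2\le C\sigma^2Nw$. Gaussian concentration gives
$$(\mathbb E|Gg|^{2N})^{1/2N}\le\|G\|_{\rm Fr}+C\sqrt N\|G\|\le C\sigma\sqrt{Nw}.$$
Markov's inequality proves (i). In particular $\Gamma(H)\le C\sqrt N$ with high probability.

**The operator norm.** The same comparison gives
$$\mathbb E\|H\|^{2N}\le2^N\,\mathbb E\Big(\sigma\sum_Pg_P\Big)^{2N}\le(2N)^{2N}.$$
So $\|H\|\le CN$ with high probability.

**The seminorm $\Lambda$.** Say that two monomials *agree* at a site if they have the same nontrivial factor there. Given monomials $P,Q$, let $B$ be the monomial formed by the factors where they agree. Write $P\propto AB$ and $Q\propto BA'$, with the supports of $A,A'$ disjoint from that of $B$. This is a bijection onto the triples $(A,B,A')$ with these disjointness properties in which $A,A'$ agree nowhere. The support of $AA'$ is then the union of the supports of $A$ and $A'$.

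If $P$ has degree $q$, whether it anticommutes with $Q$ depends only on $(A,A')$. For spins the condition is that $A,A'$ anticommute. For fermions it is that $A$ has odd degree. Call a pair *admissible* if it agrees nowhere and satisfies this condition.

Fix $Y\in E_{2q}$. Define matrices indexed by monomials by
$$M_{A,B}=\langle AB,H\rangle,\qquad S_{B,A'}=\langle BA',Y\rangle$$
when the two indices have disjoint supports, and by zero otherwise. Since $B^2=1$,
$$
[H,Y]=2\sum_{(A,A')\text{ admissible}}(MS)_{A,A'}\,AA'.
$$
Each product that occurs has degree at most $3q$, and at most $C$ admissible pairs give the same product up to phase. Thus
$$\|[H,Y]\|_2^2\le C\sum_{(A,A')\text{ admissible}}|(MS)_{A,A'}|^2 .$$

Admissible pairs have $A\ne1$. If $A$ has degree $q$, then $B=1$, we are in the spin case, and $A$ overlaps $A'$. These pairs contribute at most $2q\max_i\|H_{\{i\}}\|_2^2\|Y\|_2^2$ to the sum.

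The remaining pairs contribute at most $\|M'\|^2\|S\|_{\rm Fr}^2\le4^q\|M'\|^2\|Y\|_2^2$, where $M'$ is the part of $M$ with $A,B\neq1$. Consequently,
$$
\Lambda(H)\le C\Big(\|M'\|+\max_i\|H_{\{i\}}\|_2\Big).
$$

Split $M'$ according to which of the $q$ ordered positions of a term belong to $A$, and then into real and imaginary parts. This gives at most $2^{q+1}$ matrices. Each has independent centered Gaussian entries of variance at most $\sigma^2$, with at most $\kappa m/N$ nonzero entries in each row and column.

Bandeira and van Handel [BvH16, Theorem 3.1] prove that a matrix with independent entries $b_{ij}g_{ij}$ and dimensions at most $n$ has expected norm at most
$$
C\Big(\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_ib_{ij}^2\Big)^{1/2}+\max_{i,j}|b_{ij}|\sqrt{\log n}\Big).
$$
For our matrices this is at most $C(\sqrt\kappa+\sigma\sqrt{\log N})\le C$, since $m\ge N\log N$. Also $\mathbb E\|H_{\{i\}}\|_2\le\sqrt\kappa$.

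All these norms are $\sigma$-Lipschitz functions of $g$, and $\sigma^2\le1/\log N$. By Gaussian concentration, each exceeds a suitable constant with probability at most $N^{-3}$. Hence $\Lambda(H)\le C$ with high probability.

**Noncommutativity.** Let $n_Q\le q\kappa m/N$ be the number of elements of $\mathcal P$ anticommuting with $Q$. Then
$$
\frac1m\sum_{P\in\mathcal P}\|[H,P]\|_2^2=\frac{4\sigma^2}m\sum_{Q\in\mathcal P}n_Qg_Q^2 .
$$
By Definition 3, the mean of this quantity is at least $4/\kappa$ and its variance is at most $C/m$. By Chebyshev's inequality it is at least $c_0^2=1/\kappa$ with high probability. This completes the proof of (ii). ∎
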